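# Density and Degree of the Restrictions of a Lattice Markov Random Field: Sharp Bounds for Parallelepiped and Hexagonal Neighborhoods

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Pérez and Heitz associated a graph with the restriction of a Markov Random Field (MRF) to a subset of its sites. This graph is minimal for the restriction under their nondegeneracy conditions, and also for ferromagnetic fields. We study the least fraction $\rho(D)$ of the sites of a large $d$-dimensional image, border included, that must be retained for this graph to have degree at most $D$. The retained set need not be periodic. The limit of $D\rho(D)^{d-1}$ as $D\to\infty$ is determined whenever the convex hull of the original neighborhood is a parallelepiped or an affinely regular hexagon. It equals 7, 11 and 14 for the planar four-, six- and eight-neighborhood systems, and 99 for the 26-neighborhood system in three dimensions. Lower and upper bounds of the same order are given for other hulls. For the eight-neighborhood system a nonasymptotic result is proved: discarding any $k$ interior sites increases the number of neighboring pairs by at least $3k$, and the factor 3 is the best possible.**

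*Index Terms*—**Markov random fields, subsampling, restriction of an MRF, locality, isoperimetric inequalities, optimal partitions.**

## I. Introduction

MULTIRESOLUTION methods replace a Markov Random Field (MRF) by a field with fewer sites. The replacement is convenient only if each remaining site has few neighbors, and subsampling usually destroys this property [2], [3].

Pérez and Heitz [1] showed that the restriction of an MRF on a graph $G$ to a site subset $A$ is Markovian on an explicit graph $\tilde G_A$. They gave two conditions, (H1) and (H2), under which this graph is minimal. Yeung *et al.* [4] later proved that no smaller graph serves for all fields on $G$. For ferromagnetic fields, minimality follows from the work of Fallat *et al.* [5].

Ordinary decimation makes $\tilde G_A$ complete, but [1] also exhibits schemes that preserve locality. With four neighbors, half of the sites can be discarded at degree 8. With eight neighbors, a quarter can be discarded at degree 20. The authors close by proposing a systematic study of such favorable schemes. We consider the extremal form of their problem: how few sites can be retained at a given degree?

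A natural choice is to retain thin walls that cut the image into cells, as in nested dissection [6] and in the multiscale representations of Luettgen *et al.* [7]. Cells of side $r$ give a density of order $1/r$ and a degree of order $r^{d-1}$. Isoperimetry shows that these exponents are right. Related arguments bound, up to a constant factor, the number of edges created by eliminating a whole grid [8], [9]. However, even the asymptotically sharp lattice isoperimetric inequality of Ruzsa [10], applied to one cell at a time, only gives the constants 4, 6 and 8 for the three standard planar systems. We show that the true constants are 7, 11 and 14. To our knowledge, no sharp constant was known for this problem.

The difficulty is that a site in a wall sees the boundaries of two cells, with their common wall counted once. Bending or lengthening common walls might therefore pay, and all partitions of space have to be compared. We do this with a rule that divides each pair of points of a wall between its two sides. Transferring credit across a curved wall is an idea from Hales's proof of the honeycomb conjecture [11], although both the functional and the rule are different here. We also use the entropy proof of the Loomis–Whitney inequality [12], [13], and a standard compactness argument to pass from the lattice to the continuum.

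Section II sets up the notation. Section III proves the asymptotic theorem and the exact bound for eight neighbors. Section IV specializes them to common image models, and Section V lists open cases.

## II. Restrictions on Lattices and Partitions of Space

### A. Lattice Terminology

Let $d\ge2$. Let $B=-B$ be a finite subset of $\mathbb Z^d$ containing $0$ and the unit vectors $e_1,\dots,e_d$. Distinct sites $s,t$ are *neighbors* if $s-t\in B$. The convex hull of $B$ is denoted by $K$. We write $|\cdot|$ for cardinality or volume, and set

$$\kappa(K)\triangleq d^d\,2^{1-d}\,|K|.$$

Let $G$ be the resulting graph on $S_n=\{1,\dots,n\}^d$. The sites of a subset $A\subset S_n$ are *retained*, and those of $\overline A=S_n-A$ are *discarded*. For a connected component $C$ of $\overline A$, let $\mathcal G_C$ be the set of retained sites having a neighbor in $C$.

*Definition 1 ([1, Theorem 2]):* Two distinct sites of $A$ are adjacent in $\tilde G_A$ if they are adjacent in $G$, or if both lie in some $\mathcal G_C$.

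*Definition 2:* The set $A$ is *admissible* if it contains every site of $S_n$ that has a neighbor outside $S_n$. For $D\ge|B|-1$, let

$$\rho(D)\triangleq\liminf_{n\to\infty}\ \min\left\{\frac{|A|}{n^d}:\ A\text{ admissible},\ \tilde G_A\text{ has maximal degree}\le D\right\}.$$

Admissibility excludes trivial choices, such as retaining a single site.

### B. Sets of Finite Perimeter

For $E\subset\mathbb R^d$ of finite perimeter $\operatorname{Per}(E)$, let $\partial^*E$ be its reduced boundary and $\nu$ its outer unit normal. Surface measure is denoted by $\mathcal H$. Define

$$\sigma_E\triangleq\Big(\max_{z\in K}z\cdot\nu\Big)\,\mathcal H|_{\partial^*E},\qquad P(E)\triangleq\sigma_E(\mathbb R^d).$$

We use the following facts. The first four are in [14, Sections 3.3, 3.5, 3.11 and 4.4], and the last is in [15, Ch. 20].

- **(F1)** Uniformly bounded sets of bounded perimeter have a subsequence converging in $L^1$. Perimeter is lower semicontinuous for this convergence.
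- **(F2)** For $\varphi\in C^1_c$, $\int_E\nabla\varphi=\int_{\partial^*E}\varphi\,\nu\,\mathrm d\mathcal H$.
- **(F3)** Let $E$ be bounded and let $u$ be a unit vector. Almost every line parallel to $u$ meets $E$, up to a null set, in finitely many disjoint intervals, called *chords*. Counting their exit points and integrating over the lines gives the measure $(u\cdot\nu)_+\,\mathcal H|_{\partial^*E}$.
- **(F4)** Suppose countably many sets partition $\mathbb R^d$ and have finite total perimeter. Then $\mathcal H$-almost every point of a reduced boundary lies on exactly two of them, with opposite normals.
- **(F5)** For bounded $E$, $P(E)\ge\Pi(|E|)$, where $\Pi(V)\triangleq d|K|^{1/d}V^{(d-1)/d}$. This is Wulff's inequality.

*Definition 3:* A *partition* of a cube $\Omega$ is a sequence $(E_i)_{i\ge1}$ of sets of finite total perimeter that partition $\Omega$ up to null sets. Put $E_0=\mathbb R^d-\Omega$ and $P_i=P(E_i)$. For $i\neq j$, let $\Sigma_{ij}=\partial^*E_i\cap\partial^*E_j$ and $\sigma_{ij}=\sigma_{E_i}(\Sigma_{ij})$. The *wall mass* and the *pair mass* of the partition are

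$$L\triangleq\frac12\sum_{i\ge1}P_i,\qquad \Phi\triangleq\sum_{i\ge1}P_i^2-\sum_{1\le i<j}\sigma_{ij}^2.$$

They are the continuous counterparts of the number of sites and the number of ordered adjacent pairs of $\tilde G_A$.

## III. Least Density of a Local Restriction

*Theorem 1:* Let $D\to\infty$.

1. For every $B$ as in Section II-A, $D\rho(D)^{d-1}$ stays bounded, and
$$\liminf D\rho(D)^{d-1}\ge(1+2^{-1/d})\,\kappa(K).$$
2. If $K$ is a parallelepiped, then $D\rho(D)^{d-1}\to\left(2-\frac1{2d}\right)\kappa(K)$.
3. If $d=2$ and $K$ is a linear image of a regular hexagon, then $D\rho(D)\to\frac{11}6\,\kappa(K)$.

The proof occupies Sections III-A to III-C.

### A. Construction of Sparse Restrictions

*Proposition 1:* Let $T=-T$ be a convex polytope that contains $K$ and tiles $\mathbb R^d$ face to face by a lattice of translations. Suppose that the cones from the origin over its $F$ facets have equal volumes. Suppose also that the hyperplane of each facet is rational and meets $\mathbb Z^d$. Then

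$$\limsup_{D\to\infty}D\rho(D)^{d-1}\le(2-1/F)\,\kappa(T).$$

*Proof:* Tile space by translates of $rT$, placed so that no site lies on the hyperplane of a facet. Let $c_1$ be the diameter of $T$.

Each facet of the tiling lies in a hyperplane $\{\eta\cdot x=t\}$, where $\max_T\eta\cdot x=1$. Fix one of the two possible signs of $\eta$. The *wall* of the facet consists of the sites $s$ within distance $c_1$ of it such that $t<\eta\cdot s\le t+1$. The group $\eta\cdot\mathbb Z^d$ is discrete and contains 1, so this slab has on average one site per unit volume. A wall therefore has $f+O(r^{d-2})$ sites, where

$$f=d|T|r^{d-1}/F.$$

Retain all walls, together with all sites within distance $c_2$ of the $(d-2)$-dimensional skeleton of the tiling.

If two neighbors $s,s'$ lie in different tiles, the segment between them crosses a facet. Since $|\eta\cdot(s-s')|\le1$, one of them belongs to its wall. Hence each discarded component lies in a single tile.

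The angles of the tiling do not depend on $r$. We may thus choose $c_2$, independently of large $r$, so that a ball of radius $c_1$ containing a discarded site meets only one tile, or two tiles with a common facet. Apart from $O(r^{d-2})$ sites, the neighbors of any retained site in $\tilde G_A$ then lie in at most $2F-1$ walls. The degree is at most

$$(2-1/F)\,d|T|r^{d-1}+O(r^{d-2}).$$

There are $F/2$ walls per tile, so the density is $d/(2r)+O(r^{-2})$.

To obtain an admissible subset of $S_n$, discard only the components whose neighborhoods lie in $S_n$. This increases degrees by at most $|B|$ and does not change the limiting density. Finally, choose $r$ so that the degree bound equals $D$. ∎

Taking $T=K$ gives the upper bounds in parts 2 and 3 of Theorem 1. Taking a large cube for $T$ gives the boundedness in part 1.

### B. Passage to a Continuous Problem

*Proposition 2:* Let $\lambda>\liminf_{D\to\infty}\rho(D)D^{1/(d-1)}$. For every $M\ge1$, the cube $\Omega=(0,M)^d$ has a partition with

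$$L\le\lambda M^d+cM^{d-1},\qquad\Phi\le\lambda M^d+cM^{d-1},$$

where $c$ depends only on $B$.

*Proof:* Along a sequence $D\to\infty$, take admissible sets of density at most $\lambda/r$, where $r=D^{1/(d-1)}$. Repeat each one periodically to obtain a set $A\subset\mathbb Z^d$. Its discarded components are finite, and $\tilde G_A$ has degree at most $D+|B|$.

By averaging over translations, there is a cube $W$ of side $\lceil Mr\rceil$ in which $A$ has density at most $\lambda/r$. Translate, and rescale by $\varepsilon=M/\lceil Mr\rceil$, so that the voxels of $W$ fill $\Omega$. Then

$$\varepsilon^{d-1}D\to1,\qquad\limsup\varepsilon^{d-1}|A\cap W|\le\lambda M^d.\tag{1}$$

*The limit partition.* Let $C_1,C_2,\dots$ be the discarded components meeting $W$, in decreasing order of $|C_i\cap W|$ and followed by empty sets. Let $E_i^D$ be the union of the voxels of $C_i\cap W$.

On a coordinate line, each run of $C_i$ is followed by a different site of the clique $\mathcal G_{C_i}$. Hence

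$$\operatorname{Per}(E_i^D)\le2d\,\varepsilon^{d-1}|\mathcal G_{C_i}|\le2d+o(1).$$

Every boundary face of an $E_i^D$ lies on a retained voxel or on $\partial\Omega$. The total perimeter is therefore bounded, by (1). The isoperimetric inequality gives

$$\sum_{i>m}|E_i^D|\le(M^d/m)^{1/d}\sum_i\operatorname{Per}(E_i^D),$$

and the volume of the retained voxels tends to zero. By (F1) and a diagonal argument, the $E_i^D$ converge along a subsequence to sets $E_i$ that form a partition of $\Omega$, with $\operatorname{Per}(E_i)\le2d$.

*The limit measures.* Put a mass $\varepsilon^{d-1}$ on each site of $A\cap W$. Put a mass $\varepsilon^{2d-2}$ on each ordered pair of these sites that are equal or adjacent in $\tilde G_A$. Along a further subsequence, these measures converge weakly to measures $\mu$ and $\Gamma$. By (1), both have mass at most $\lambda M^d$.

We may also assume that the part of the first measure carried by $\mathcal G_{C_i}$ converges to some $\mu_i$, for every $i$. Since $\mathcal G_{C_i}$ is a clique,

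$$\mu\ge\mu_i,\qquad\Gamma\ge\mu_i\otimes\mu_i.\tag{2}$$

Let $z\in B$, and let $\varphi\in C_c^1(\Omega)$ be nonnegative. Because $(C_i+z)\setminus C_i\subset\mathcal G_{C_i}$,

$$\sum_{s\in C_i}\big[\varphi(\varepsilon s+\varepsilon z)-\varphi(\varepsilon s)\big]\le\sum_{s\in\mathcal G_{C_i}}\varphi(\varepsilon s).$$

Multiply by $\varepsilon^{d-1}$, pass to the limit, and apply (F2). This shows that $\mu_i\ge(z\cdot\nu)\,\mathcal H|_{\partial^*E_i}$ on $\Omega$. Choosing the best $z$ at each point yields

$$\mu_i\ge\sigma_{E_i}\quad\text{on }\Omega.\tag{3}$$

By (F4), the walls $\Sigma_{ij}$ with $1\le i<j$ are disjoint and lie in $\Omega$, after removal of an $\mathcal H$-null set. Apply (2) and (3) to each of them, and to each product of two of them with a common index. We obtain

$$\lambda M^d\ge\sum_{1\le i<j}\sigma_{ij},\qquad\lambda M^d\ge\sum_{i\ge1}(P_i-\sigma_{i0})^2-\sum_{1\le i<j}\sigma_{ij}^2.$$

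The $P_i$ are bounded by a constant depending on $B$, and $\sum_i\sigma_{i0}=P(\Omega)=O(M^{d-1})$. The two inequalities follow. ∎

### C. An Inequality for Partitions

Let $\gamma$ stand for $1+2^{-1/d}$, $2-1/(2d)$ or $11/6$, according to the part of Theorem 1 under consideration.

*Proposition 3:* Every partition of a cube $\Omega$ satisfies

$$\Phi\,L^{d-2}\ge\gamma\,\kappa(K)\,|\Omega|^{d-1}.\tag{4}$$

Applying (4) to the partitions of Proposition 2 and letting $M\to\infty$ gives $\lambda^{d-1}\ge\gamma\kappa(K)$. Proposition 3 thus completes the proof of Theorem 1.

By Hölder's inequality, (4) holds as soon as there are numbers $Q_i\ge0$ such that

$$\sum_{i\ge1}Q_i\le\Phi,\qquad Q_i\,(P_i/2)^{d-2}\ge\gamma\,\kappa(K)\,|E_i|^{d-1}.\tag{5}$$

We construct them in each of the three cases.

*1) Arbitrary Neighborhoods:* Write $\Pi_i=\Pi(|E_i|)$. By (F4), $P(E_i\cup E_j)=P_i+P_j-2\sigma_{ij}$. Wulff's inequality and the concavity of $\Pi$ give

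$$P_i+P_j-\sigma_{ij}=\tfrac12\big[P_i+P_j+P(E_i\cup E_j)\big]\ge\tfrac\gamma2(\Pi_i+\Pi_j),$$

with $\gamma=1+2^{-1/d}$. Consequently

$$\Phi=\sum_{1\le i<j}\sigma_{ij}(P_i+P_j-\sigma_{ij})+\sum_{i\ge1}\sigma_{i0}P_i\ \ge\ \frac\gamma2\sum_{i\ge1}P_i\Pi_i.$$

The numbers $Q_i=\frac\gamma2\Pi_i^2$ satisfy (5).

*2) Dividing the Pairs of a Wall:* Applying a linear map to both $K$ and the partition multiplies all volumes and all measures $\sigma_E$ by the same factor. This preserves (5), whose proof will not use the shape of $\Omega$. We may therefore assume that $K$ is $[-1,1]^d$ or a regular hexagon of area 3.

Let $\mathcal N$ be the set of facet normals $\eta$ of $K$, scaled so that $\max_K\eta\cdot x=1$. Write each vector as

$$\nu=\sum_{\eta\in\mathcal N}a_\eta(\nu)\,\eta,\qquad a_\eta(\nu)\ge0.$$

For the cube, take $a_\eta(\nu)=(\eta\cdot\nu)_+$. For the hexagon, use the two consecutive normals that enclose $\nu$. In both cases $\sum_\eta a_\eta(\nu)=\max_Kz\cdot\nu$ and $a_{-\eta}(-\nu)=a_\eta(\nu)$.

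The measure $\sigma_E$ thus splits into a measure $\hat\sigma_E$ on *marked points* $(x,\eta)$, with density $a_\eta(\nu(x))$ with respect to $\mathcal H|_{\partial^*E}$. Define

$$w\big((x,\eta),(x',\eta')\big)\triangleq\begin{cases}1,&\text{if }(\eta-\eta')\cdot(x-x')>0,\\ 1/2,&\text{if }\eta=\eta',\\ 0,&\text{otherwise,}\end{cases}$$

and let $Q(E)\triangleq\iint w\,\mathrm d\hat\sigma_E\,\mathrm d\hat\sigma_E$.

Passing from one side of a wall to the other reverses both marks. The two corresponding values of $w$ add up to at most 1. Hence $\Sigma_{ij}\times\Sigma_{ij}$ contributes at most $\sigma_{ij}^2$ to $Q(E_i)+Q(E_j)$. Using $w\le1$ on all other products gives

$$\sum_{i\ge1}Q(E_i)\le\Phi.$$

It remains to bound $Q(E)$ for a single bounded set $E$ of finite perimeter and volume $V>0$. No convexity or connectedness is assumed.

*3) The Cube:*

*Lemma 1:* If $K=[-1,1]^d$, then $Q(E)\,(P(E)/2)^{d-2}\ge(4d-1)\,d^{d-1}\,V^{d-1}$.

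*Proof:* Let $p_k$ be the number of chords parallel to $e_k$, integrated over the lines. By (F3), the points marked $e_k$ and $-e_k$ are the upper and lower ends of these chords. In particular $P(E)=2\sum_kp_k$. Set

$$\theta=V^{d-1}\Big/\prod_kp_k.$$

Let $X$ be uniform on $E$, and let $h$ denote differential entropy. The projection of $X$ along $e_m$ is supported on a set of measure at most $p_m$. Therefore $h(X_m\mid X_l,\ l\ne m)\ge\ln(V/p_m)$.

For a set $J$ of coordinates, let $s_J(X)$ be the measure of the section of $E$ through $X$ in which these coordinates are fixed. A zero-dimensional section has measure 1. Jensen's inequality and the chain rule give

$$\ln\mathbb E\,s_J(X)\ \ge\ h(X_{J^c}\mid X_J)\ \ge\ \sum_{m\notin J}\ln(V/p_m).$$

For $J=\emptyset$, $\{k\}$ and $\{k,l\}$, this reads

$$\theta\le1,\qquad\mathbb E\,s_{\{k\}}\ge\theta p_k,\qquad V\,\mathbb E\,s_{\{k,l\}}\ge\theta p_kp_l.\tag{6}$$

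We now separate the ordered pairs in $Q(E)$ according to their marks.

- *Equal marks $\pm e_k$.* These contribute $p_k^2$.
- *Opposite marks $\pm e_k$.* Of any two chords parallel to $e_k$, at least one has its upper end above the lower end of the other. Both do if they cross a common hyperplane $x_k=t$. By (6), some such hyperplane is crossed by chords of measure at least $\theta p_k$. The contribution is at least $(1+\theta^2)p_k^2$.
- *Marks $\pm e_k$ and $\pm e_l$, with $k\ne l$.* Consider two chords in these directions whose projections on the $(k,l)$-plane cross. All four pairs of their ends have $w=1$. The measure of such pairs of chords is the integral over that plane of the squared section, namely $V\,\mathbb E\,s_{\{k,l\}}$. The contribution is at least $4\theta p_kp_l$.

Since $\theta\le1$, we have $2+\theta^2\ge3\theta$. Let $g$ be the geometric mean of the $p_k$. The arithmetic–geometric mean inequality gives

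$$Q(E)\ge\theta\Big(3\sum_kp_k^2+4\sum_{k\ne l}p_kp_l\Big)\ge\theta\,d(4d-1)\,g^2,\qquad P(E)/2\ge dg.$$

The lemma follows because $\theta g^d=V^{d-1}$. ∎

*4) The Hexagon:*

*Lemma 2:* If $K$ is a regular hexagon of area 3, then $Q(E)\ge11\,V$.

*Proof:* Let $u_m$, $m\in\mathbb Z/6\mathbb Z$, be the vertices of $K$ in counterclockwise order. Then $\det(u_m,u_{m+j})=1$ for $j=1,2$. Let $\eta_{m+1/2}\in\mathcal N$ be the normal of the side $[u_m,u_{m+1}]$. Its products with $u_m,\dots,u_{m+5}$ are $1,1,0,-1,-1,0$. It follows that

$$(u_m\cdot\nu)_+=a_{\eta_{m-1/2}}(\nu)+a_{\eta_{m+1/2}}(\nu).\tag{7}$$

From a point $p\in E$, follow the ray of direction $u_m$ to its first exit point $x_m$. Give this point the random mark $\eta_{m+\delta_m/2}$. The six signs $\delta_m=\pm1$ are independent, with probabilities proportional to the two terms of (7) at $x_m$. Call the marked point $\xi_m$.

For $j=1,2$, let $\Lambda_{m,j}$ be the law of $(\xi_m,\xi_{m+j})$, integrated over $p\in E$. It has mass $V$. Use the coordinates $\det(u_m,p)$ and $\det(u_{m+j},p)$, whose Jacobian is 1, and replace the first exit points by all the exit points on the two lines. Then (F3) and (7) show that

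$$\Lambda_{m,j}\le\hat\sigma_E\otimes\hat\sigma_E.\tag{8}$$

Moreover, $x_{m+j}-x_m$ lies in the open cone spanned by $u_{m+j}$ and $u_{m+3}=-u_m$.

These pairs have $w=1$ whenever their marks differ. Indeed, write $x=p+su$ and $x'=p+s'u'$, with $s,s'>0$ and $\eta\cdot u=\eta'\cdot u'=1$. Then

$$(\eta-\eta')\cdot(x-x')=s(1-\eta'\cdot u)+s'(1-\eta\cdot u')\ge0,$$

and equality forces $\eta=\eta'$.

The indices of the marks of $\xi_m$ and $\xi_{m+j}$ differ by $g=j+(\delta_{m+j}-\delta_m)/2$. Give the pair the following score.

| | $g=0$ | $g=1$ | $g=2$ | $g=3$ |
|---|---|---|---|---|
| $j=1$ | $1/2$ | $1/4$ | $0$ | |
| $j=2$ | | $1/2$ | $1$ | $1/2$ |

For $j=1$ the score is $(2-g)/4$. The six values of $g$ add up to 6, so these scores add up to $3/2$. For $j=2$, each of the triples $(\delta_0,\delta_2,\delta_4)$ and $(\delta_1,\delta_3,\delta_5)$ contains two equal signs, so these scores add up to at least 4. The total is always at least $11/2$.

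Conversely, fix an unordered pair of marked points, and list the pairs of rays that can produce it.

- *Both marks $\eta_{m+1/2}$.* The rays are $(m,m+1)$. The cone condition allows at most one order of the two points, so the score is at most $1/2$.
- *Marks $\eta_{m+1/2}$ and $\eta_{m+3/2}$.* The rays are $(m,m+1)$, $(m+1,m+2)$ or $(m,m+2)$. The scores add up to at most $\frac14+\frac14+\frac12$.
- *Marks $\eta_{m+1/2}$ and $\eta_{m+5/2}$.* Only $(m,m+2)$ and $(m+1,m+3)$ have a positive score. Their cones are disjoint, so the total is at most 1.
- *Marks $\eta_{m+1/2}$ and $\eta_{m+7/2}$.* The rays are $(m+1,m+3)$ or $(m+4,m)$, with score $1/2$ each.

In every case the total is at most $w$. Weight the twelve measures $\Lambda_{m,j}$ by their scores, sum them, and add the transposed measure. By (8), the result is at most $w\,\hat\sigma_E\otimes\hat\sigma_E$. Its mass is at least $11\,V$. ∎

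Lemmas 1 and 2 give (5) with $Q_i=Q(E_i)$. This proves Proposition 3, and hence Theorem 1.

### D. An Exact Bound for Eight Neighbors

Let $e(H)$ denote the number of edges of a graph $H$.

*Theorem 2:* Let $B=\{-1,0,1\}^2$. For every $n$ and every admissible $A\subset S_n$,

$$e(\tilde G_A)\ge e(G)+3\,|\overline A|.\tag{9}$$

The factor 3 cannot be increased.

*Proof:* Call the unit square with upper right corner $(x,y)$ the *face* $(x,y)$. The *cell* of a discarded component $C$ is the set of faces having a corner in $C$. A face of the image without discarded corners is also a cell, with $C=\emptyset$. The cells partition the $(n-1)^2$ faces. Each cell is connected through the sides of its faces, and its retained corners form a clique of $\tilde G_A$.

A retained site has *type H* if its left neighbor is retained, and *type R* if that neighbor is discarded. Each cell has the following retained corners.

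- For each of its face columns $x$, $\operatorname{top}(x)$ is the upper right corner of its highest face, and $\operatorname{bot}(x)$ is the lower right corner of its lowest face. Both have type H.
- For each row $y$ of its corners, $\operatorname{left}(y)$ is the leftmost corner in that row.
- For each row $y$ of $C$, $\operatorname{right}(y)$ is the site following the last site of $C$ in that row. It has type R.

These sites are pairwise distinct, because a left site is not the right end of a horizontal side of a face of the cell, whereas all the others are.

Let the cell have $F$ faces. Let $C$ occupy $p$ columns and $q$ rows, so that the cell has $p+1$ face columns. Let $p_0$ and $q_0$ be the largest numbers of sites of $C$ in one row and in one column, respectively.

*Step 1: Claimed edges.* The cell claims the following edges.

(a) For each of its faces $(x,y)$, the pairs $\{\operatorname{left}(y-1),\operatorname{top}(x)\}$ and $\{\operatorname{left}(y),\operatorname{bot}(x)\}$. There are $2F$ of them.

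(b) Each pair $\{\operatorname{bot}(x),\operatorname{top}(x')\}$ whose top site is strictly higher. Each column gives one such pair. Two columns give at least one, and give two if they have faces in a common row. The number is at least $p+1+\binom{p+1}2+\binom{p_0+1}2$.

(c) The pairs $\{\operatorname{right}(y),\operatorname{top}(x)\}$ and $\{\operatorname{right}(y),\operatorname{bot}(x)\}$, whenever $y$ is strictly between the heights of $\operatorname{bot}(x)$ and $\operatorname{top}(x)$. Such a $y$ is a row of $C$, by connectedness. The number is at least $2(F-p-1)$.

(d) Each pair of right sites, and each pair $\{\operatorname{left}(y'),\operatorname{right}(y)\}$ whose first site is strictly to the left of the second. Counting as in (b) gives at least $q^2+\binom{q_0}2$ pairs.

No edge is claimed by two cells, since any rightmost endpoint $t$ of a claimed edge identifies the claimant. If $t$ has type R, it is a right site of the claimant, and $C$ contains its left neighbor. If $t$ has type H, it is a top or a bot site of the claimant, according as it is higher or lower than the other endpoint. The claimant then contains the face at the lower left or upper left of $t$, respectively.

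*Step 2: Unclaimed edges.* Let $t=(x,y)$ be a top or bot site of some cell. Let $U$ be the cell for which it is a bot site, and $W$ the cell for which it is a top site. One of the two may be absent. Let $\alpha$ and $\beta$ be their numbers of face columns of index at most $x$, taken to be zero for an absent cell.

Consider a claimed edge from $t$ to a site strictly to its left. That site is either a left, top or right site of $U$ higher than $t$, or a left, bot or right site of $W$ lower than $t$. The following sites therefore give unclaimed edges at $t$.

- The leftmost corner of $U\cup W$ in row $y$.
- One site in each face column $x'<x$ occupied by both cells. In column $x$, the cell $U$ lies entirely above $W$. In column $x'$, some face of $U$ lies above some face of $W$, since otherwise two disjoint paths of faces across the strip would cross. Take the maximal vertical runs containing these two faces. Let $u$ be the lower right corner of the run of $U$, and $v$ the upper right corner of the run of $W$. Both have type H, and $v$ is not higher than $u$. Choose $u$ if its height is at least $y$, and $v$ otherwise.
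- The site $\operatorname{bot}(x')$ of $U$, for each face column $x'<x$ of $U$ such that $W$ has no corner of abscissa $x'$. The same holds with the cells exchanged and top in place of bot.

The first site is not the right end of a horizontal side in $U\cup W$, so it differs from the others. The last two items cover all the face columns $x'<x$ of $U\cup W$, except possibly the one just before the first column of one of the cells. We have thus found at least $\max(1,\alpha-1,\beta-1)$ unclaimed edges whose strictly rightmost endpoint is $t$.

Credit half of them to each of $U$ and $W$. Summing over its top and bot sites, a cell receives at least

$$\sum_{k=1}^{p+1}\max(1,k-1)=1+\binom{p+1}2.$$

*Step 3: Summation.* The claims and credits of a cell add up to at least

$$4F+pq+pq_0+qp_0+\tfrac12\big[(q_0-p)^2+(p-q)^2+(q-p_0)^2-(q_0-p_0)\big].$$

The bracket is nonnegative, because $k^2\ge k$ for every integer $k$. Each of $pq$, $pq_0$ and $qp_0$ is at least $|C|$. Hence

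$$e(\tilde G_A)\ge4(n-1)^2+3|\overline A|=e(G)-2(n-1)+3|\overline A|.$$

Apply this inequality to a $k\times k$ array of copies of $A$. Both $e(\tilde G_A)-e(G)$ and $|\overline A|$ are multiplied by $k^2$, while the error term grows only linearly in $k$. Letting $k\to\infty$ proves (9).

For sharpness, retain every $r$th row and column. As $n\to\infty$, the discarded fraction tends to $(1-1/r)^2$, and the number of edges per site of $S_n$ tends to

$$r^{-2}\left[\binom{4r}2-2\binom{r+1}2\right]=7-\frac3r.$$

The increase per discarded site is therefore $3r/(r-1)$, which tends to 3. ∎

## IV. Consequences for Common Image Models

### A. Standard Neighborhood Systems

Theorem 1 gives the following values.

| Dimension | Neighbors | Cells attaining the limit | $\lim D\rho(D)^{d-1}$ |
|---|---|---|---|
| 2 | 4 | squares at $45^\circ$ | 7 |
| 2 | 6 (triangular lattice) | hexagons | 11 |
| 2 | 8 | upright squares | 14 |
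| 2 | 12 | squares at $45^\circ$ | 28 |
| 2 | 24 | upright squares | 56 |
| 3 | 26 | cubes | 99 |
| $d$ | $3^d-1$ | cubes | $(4d-1)d^{d-1}$ |

The extra sites retained near the skeleton in Proposition 1 matter. With eight neighbors, a plain grid of rows and columns gives 24 instead of 14, because each crossing sees four cells.

### B. Mean Degree and Pyramids

*Corollary 1:* For the eight-neighborhood system, an admissible subset of $S_n$ of density $\rho$ has mean degree at least $(14-12/n)/\rho-6$ in $\tilde G_A$. For each $\rho\in(0,1]$, the infimum of the limiting mean degree, as $n\to\infty$ with density tending to $\rho$, is exactly $14/\rho-6$.

*Proof:* The lower bound follows from (9) and $2e(G)\ge8n^2-12n$. For the converse, retain every $r$th row and column on a rectangle covering a fraction $(1-\rho)/(1-1/r)^2$ of the image, and retain everything elsewhere. The number of edges per site tends to $4+3(1-\rho)r/(r-1)$. Let $r\to\infty$. ∎

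On large eight-neighbor images, keeping half of the sites thus requires degree at least 22. Keeping a quarter requires at least 50. Level $k$ of a pyramid with the usual density $4^{-k}$ requires at least $14\cdot4^k-6$, however its sites are placed. By (9), a relaxation sweep that reads every neighbor in $\tilde G_A$ reads more values after any proper admissible restriction than before it.

### C. Dependence on the Field

The constructions apply to every MRF on $G$, by [1, Theorem 2]. The lower bounds apply to the minimal graph of the restricted field whenever that graph is $\tilde G_A$. This is the case under (H1) and (H2), by [1, Theorem 3].

It is also the case, for all $A$ at once, for Ising fields with a positive coupling on every edge, and for Gaussian fields whose precision matrix is negative on every edge. These fields have positive densities that are multivariate totally positive of order two. By [5, Section 6], their conditional independences are then exactly the separations in $G$.

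Some assumption on the field is necessary. Give each site one spin for each neighbor direction, and couple only the two spins facing each other across an edge. The minimal graph is $G$, yet the restriction to any set of mutually nonadjacent sites is independent.

## V. Conclusion

For parallelepiped and affinely regular hexagonal neighborhoods, we have found the asymptotically least density of an admissible subset whose restriction graph has a prescribed large degree. Regular cells with reinforced junctions attain it, and no irregular pattern improves the constant. With eight neighbors, the least mean degree on large images is determined at every density.

Other hulls remain open. For the six-neighborhood system in three dimensions, Theorem 1 bounds the constant below by $9(1+2^{-1/3})\approx16.1$. Proposition 1, applied to the rhombic dodecahedron $\{|x_i|+|x_j|\le1,\ i\ne j\}$, bounds it above by $207/8\approx25.9$. Analogs of Theorem 2 for the planar four- and six-neighborhood systems are also left open.
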